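# Only Two Critical Costs: On the Finiteness and Growth of the Capacity of Tame Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which input constraints keep the capacity finite for memoryless channels $Y=g(X,N)$ in which $g$ is *tame*, for instance semialgebraic. The noise need not be additive, $g$ may be discontinuous, and the output need not have a density. We assume that the noise has a density that is positive exactly on a tame set, a finite differential entropy and a finite logarithmic moment.

Under a peak constraint $P\to\infty$, the capacity is either eventually infinite, or of order $\ln P$, or of order $\ln\ln P$, or bounded. No other rate occurs, and the alternative depends on the noise only through its support. In the two middle cases, a non-decreasing average cost gives a finite capacity if and only if it grows at least like $\ln|x|$ and $\ln\ln|x|$ respectively. For costs that grow strictly faster, the capacity is achieved under a continuity assumption.

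The proof rests on a similar classification of the covering numbers of metrics that admit a tame description.

## I. Introduction

The logarithm is the usual yardstick of a continuous channel. The capacity of the Gaussian channel grows like the logarithm of the power. Fahs and Abou-Faycal [1] showed that the logarithm also governs finiteness: under mild regularity conditions, the channel $Y=f(X)+N$ has a finite and achievable capacity as soon as the input cost grows faster than $\ln|f(x)|$.

Once the noise is not additive, other behaviours appear:

- On memoryless noncoherent fading channels, the capacity grows only doubly logarithmically [2], [3]. Block fading can restore logarithmic growth [4]. For correlated blocks, proving this has required tools from algebraic geometry [5], [6].
- With signal-dependent noise, the capacity can be infinite even for bounded inputs. Separate sufficient conditions for finite and for infinite capacity of such scalar channels are given in [7].
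- With fading of infinite memory, rates between $\ln\ln P$ and $\ln P$ occur [8].

Each of these results is tied to its model. We ask which thresholds between finite and infinite capacity are possible at all. Consider a memoryless link assembled from fading, polynomial amplifiers, phase noise, limiters and finite quantizers. Could its capacity grow like $\sqrt{\ln P}$, or like $\ln\ln\ln P$? Could a cost as weak as $\ln\ln\ln|x|$ be exactly what is needed to keep it finite?

We show that it cannot. The result covers every channel $Y=g(X,N)$ with $g$ tame in the sense of Section II, provided the noise has a density that is positive exactly on a tame set, a finite entropy and a finite logarithmic moment. Each such channel has one of four types:

| Type | Capacity under $\lvert X\rvert\le P$ | Non-decreasing average costs with finite capacity |
|---|---|---|
| infinite | $\infty$ for large $P$ | none |
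| logarithmic | $\Theta(\ln P)$ | exactly those at least of order $\ln\lvert x\rvert$ |
| doubly logarithmic | $\Theta(\ln\ln P)$ | exactly those at least of order $\ln\ln\lvert x\rvert$ |
| bounded | $O(1)$ | all |

Thus the threshold found in [1] is one of only two. The type does not change with the noise law as long as the support is fixed, so a calculation with Gaussian noise settles it for every admissible law of full support. For semialgebraic channels with rational coefficients, an algorithm computes it. To our knowledge, no earlier result excludes intermediate rates for a general class of channels. We determine orders of growth, not leading constants.

The proof has three steps:

1. We replace the output laws by comparable measures with tame densities.
2. We classify the covering numbers of the input set in the resulting total variation metric.
3. We show that the capacity has the order of the logarithm of these covering numbers.

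Bounding mutual information by a mixture over nets is classical [9], [10], and so is the duality bound [3]. Finite-to-one changes of variables were used for fading channels in [6]. Covering numbers of tame sets in the Euclidean metric are studied in [11]. Our four types are reminiscent of the four "distinguished sorts" in the model theory of valued fields [12], although we use nothing from that theory.

Section II proves the theorem on covering numbers. Section III describes the channel model and states the main results. Section IV contains the technical proofs, Section V gives extensions, and Section VI concludes.

Throughout, $|\cdot|$ is the maximum norm. The letter $K$ denotes a large constant that may change from line to line and depends only on the data fixed in each statement.

## II. Covering numbers of tame metrics

A subset of a Euclidean space is *tame* if it is described by a first-order formula over the reals built from polynomial inequalities, powers $t\mapsto t^q$ ($t>0$, $q$ a fixed real), and real-analytic functions restricted to compact boxes. In particular, semialgebraic sets are tame. A map is tame if its graph is, and we allow the value $+\infty$. A *tame family* is the collection of fibres $D_s=\{t:(s,t)\in D\}$ of a tame set $D$. Suprema, infima and derivatives of tame functions are tame. The functions $\exp$, $\ln$ and $\sin$ on unbounded intervals are not.

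This class is o-minimal and polynomially bounded [13]. We use three standard consequences.

- **T1 (finiteness [14]).** A tame set has a finite partition into tame $C^1$ cells on which given tame functions are $C^1$. In a tame family, the number of connected components is uniformly bounded. For a tame family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals of monotonicity.
- **T2 (growth [13], [15]).** A tame function $(1,\infty)\to\mathbb R$ is eventually zero or is asymptotic to $ct^q$ for some real $q$ and $c\ne0$.
- **T3 (preparation [16, Thm. 2.1]).** Let $h_1,h_2$ be real tame functions of $(s,t)\in D\subseteq\mathbb R^e\times\mathbb R$. Then $D$ has a finite tame partition such that on each piece
$$h_i(s,t)=a_i(s)\,|t-\theta(s)|^{q_i}\,e_i(s,t),\qquad \tfrac12\le e_i\le2,\qquad t\ne\theta(s),$$
with $a_i,\theta$ tame and $q_i$ constant.

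Let $\mathcal X\subseteq\mathbb R^m$ be tame, and put $\mathcal X_P=\{x\in\mathcal X:|x|\le P\}$. A pseudometric $d$ on $\mathcal X$ has a *tame proxy* if there are a symmetric tame function $\rho:\mathcal X^2\to[0,1]$ and an integer $\kappa\ge1$ with
$$\rho^\kappa/\kappa\le d\le\kappa\rho. \tag{1}$$

A *tame family of curves* is a tame map $(s,t)\mapsto\gamma_s(t)\in\mathcal X$, where $t$ ranges over a bounded set $D_s\subset\mathbb R$. Continuity is not required. Write $\rho_s(t,t')=\rho(\gamma_s(t),\gamma_s(t'))$. An *$\epsilon$-chain of length $n$* on $\gamma_s$ consists of points $t_1<t_1'\le t_2<t_2'\le\dots\le t_n<t_n'$ of $D_s$ with $\rho_s(t_i,t_i')>\epsilon$ for all $i$.

**Theorem 1.** *Let $d$ have a tame proxy. There are finitely many tame families of curves for which one of the following holds.*

*(I) For some $P$ and $\epsilon>0$, the curves contained in $\mathcal X_P$ carry $\epsilon$-chains of every length.*

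*(II) For one of the three functions $\Phi(P)=P$, $\Phi(P)=\ln P$, $\Phi(P)=1$:*

- *(a) for all $P\ge3$ and $0<r\le1$, the set $\mathcal X_P$ is covered by at most $(2\Phi(P)/r)^K$ balls of $d$-radius $r$;*
- *(b) if $\Phi\not\equiv1$, there are $\epsilon,c>0$ such that, for all large $P$, some curve contained in $\mathcal X_P$ carries an $\epsilon$-chain of length at least $\Phi(P)^c$.*

The following example shows that tameness alone does not suffice.

**Example 1.** On $[2,\infty)$, let $\rho(x,x')=1$ if one of the two numbers exceeds the square of the other, and $\rho=0$ otherwise. This function is semialgebraic. Yet covering $[2,P]$ by sets $\{\rho(x,\cdot)=0\}$ takes $\Theta(\ln\ln P)$ of them, a rate that the theorem excludes. What fails is the triangle inequality behind (1).

The first lemma is where the triangle inequality and tameness interact. It says that a curve which moves little on each dyadic scale moves little overall.

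**Lemma 1.** *For each tame family of curves there is $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, and let $t(\tau)=\theta\pm\tau$, $0<\tau_0\le\tau\le\tau_1$, be a segment of $D_s$. Suppose that $\rho_s(t(\tau),t(\tau'))\le\epsilon$ whenever $\tau_0\le\tau\le\tau'\le\min(2\tau,\tau_1)$. Then $\rho_s(t(\tau_0),t(\tau_1))\le\epsilon^{1/(2\kappa)}$.*

*Proof.* Let $H(\epsilon)$ be the infimum of $\tau_1/\tau_0$ over all $s$ and all segments that satisfy the hypothesis and violate the conclusion, with $\inf\emptyset=\infty$. The function $H$ is tame. For such a segment, (1) and the triangle inequality give
$$\epsilon^{1/2}/\kappa\le\kappa\epsilon\,\bigl(1+\log_2(\tau_1/\tau_0)\bigr).$$
Hence $H(\epsilon)\ge2^{\kappa^{-2}\epsilon^{-1/2}-1}$. By T1, near $0$ the function $H$ is either always finite or always infinite. By T2 it cannot be finite. ∎

Next we cover each curve by an arithmetic or a geometric progression. It is essential that the sets $Z_L$ below do not depend on $s$.

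**Lemma 2.** *For each tame family of curves there are tame functions $u(s,\epsilon),v(s,\epsilon)\in[1,\infty]$, a tame partial function $T(s,\epsilon,\zeta)\in D_s$ with $\zeta\in\mathbb R^2$, and sets $Z_L\subset\mathbb R^2$ of at most $KL^2$ points ($L=1,2,\dots$), such that for $0<\epsilon\le1$:*

- *(a) $\gamma_s$ carries $\epsilon$-chains of every length $n<(u+\ln v)/K-1$;*
- *(b) if $\epsilon\le\epsilon_0$ and $u+\ln v\le L$, every $t\in D_s$ satisfies $\rho_s(t,T(s,\epsilon,\zeta))\le\epsilon^{1/(2\kappa)}$ for some $\zeta\in Z_L$.*

*Proof.* Define the tame step sizes
$$\sigma_\pm(s,\epsilon,t)=\inf\{h>0:\ t\pm h\in D_s,\ \rho_s(t,t\pm h)>\epsilon\}\in[0,\infty].$$
Apply T3 to $\sigma_+$ and $\sigma_-$ with parameter $(s,\epsilon)$. For this purpose replace infinite values by $0$, and then separate the sets on which they occur.

On each piece put $\tau=|t-\theta|$, and let $\sigma$ be the step pointing away from $\theta$. That is, $\sigma=\sigma_+$ for $t>\theta$ and $\sigma=\sigma_-$ for $t<\theta$. After further splitting, $D_s$ is a union of at most $K$ points and intervals $\{\theta\pm\tau:\alpha<\tau<\beta\}$ with $0\le\alpha<\beta<\infty$. Their data are tame in $(s,\epsilon)$, and each interval is of one of four kinds:

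1. $\sigma>\tau$;
2. $\sigma=0$;
3. $0<\sigma\le\tau$ and $\frac14a\tau^q\le\sigma\le4a\tau^q$, with $q\ne1$;
4. the same inequalities with $q=1$, and $\beta>2\alpha$.

An interval with $q=1$ and $\beta\le2\alpha$ is placed in kind 3, with $q=0$ and $a\alpha$ in place of $a$. Only finitely many exponents $q$ occur.

By Lemma 1, if $\epsilon\le\epsilon_0$, every point of an interval of kind 1 is within $\epsilon^{1/(2\kappa)}$ of its midpoint for $\rho_s$. An interval of kind 2 carries $\epsilon$-chains of every length.

On an interval of kind 3 or 4, define the *weight* of $[\tau,\tau']$ as $\int_\tau^{\tau'}dw/(aw^q)$. Since $\sigma\le\tau$, the weight is at least $2^{-|q|-2}$ if $\tau'\ge\tau+\sigma(\tau)$. It is at most $8\cdot3^{|q|}$ if $\tau'\le\tau+2\sigma(\tau)$. So there is an integer $K_0$ such that:

- the endpoints of a subinterval of weight at most $1/K_0$ satisfy $\rho_s\le\epsilon$;
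- a closed subinterval of weight at least $K_0$ contains two points with $\rho_s>\epsilon$.

In particular, an interval of total weight $\Lambda$ carries $\epsilon$-chains of every length $n<\Lambda/K_0$.

For kind 3, $\Lambda=|\beta^{1-q}-\alpha^{1-q}|/(|1-q|a)$ is tame. For kind 4 we have $a\le4$, so
$$\Lambda=a^{-1}\ln(\beta/\alpha)\ge\max\{a^{-1}\ln2,\ \tfrac14\ln(\beta/\alpha)\}.$$
Let $u$ be the largest of $1$, the values $\Lambda$ for kind 3 and the values $1/a$ for kind 4. Set $u=\infty$ if kind 2 occurs. Let $v$ be the largest of $1$ and the ratios $\beta/\alpha$ for kind 4. When kind 2 is absent, $u+\ln v\le1+6\max\Lambda$. This proves (a).

For (b), kind 2 is absent. Take the isolated points, the midpoints of the intervals of kind 1, and the following points.

- For kind 3, take $\tau=((1-z)\alpha^{1-q}+z\beta^{1-q})^{1/(1-q)}$ with $z=i/(2K_0L)$ and $0<i<2K_0L$. These cut the interval into parts of equal weight.
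- For kind 4, take those $\tau=z\alpha$ that are below $\beta$, with $z=e^{i/(2K_0L)}$ and $1\le i\le2K_0L^2$.

In both cases every point of the interval is within weight $1/K_0$ of a chosen point. Each chosen point is a tame function of $(s,\epsilon,\zeta)$, where $\zeta$ consists of the number of the interval or isolated point and the real variable $z$. ∎

**Lemma 3.** *Let $\Gamma_s:D_s\to\mathcal X$ be a tame family of maps with $D_s\subset\mathbb R^p$ bounded. There are finitely many tame families of curves, $\epsilon_0>0$, and tame functions $U(s,\epsilon),V(s,\epsilon)\in[1,\infty]$ such that, with $L=U+\ln V$ and $0<\epsilon\le1$:*

- *(a) for every positive integer $n<L/K-1$, one of these curves lies in $\Gamma_s(D_s)$ and carries an $\epsilon$-chain of length $n$;*
- *(b) if $\epsilon\le\epsilon_0$ and $L<\infty$, then $\Gamma_s(D_s)$ is covered by at most $(KL)^K$ balls of $d$-radius $K\epsilon^{1/(2\kappa)}$.*

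*Proof.* We use induction on $p$. For $p=0$ take $U=V=1$. For $p\ge1$, write the points of $D_s$ as $(\xi,t)$ with $t\in\mathbb R$. Apply Lemma 2 to the curves $t\mapsto\Gamma_s(\xi,t)$, with parameter $(s,\xi)$. The maps
$$\xi\mapsto\Gamma_s\bigl(\xi,T((s,\xi),\epsilon,\zeta)\bigr) \tag{2}$$
form a tame family in dimension $p-1$, with parameter $(s,\epsilon,\zeta)$. Let $U',V'$ be the functions given by the induction hypothesis, and put
$$U(s,\epsilon)=\max\Bigl\{\sup_\xi u((s,\xi),\epsilon),\ \sup_\zeta U'((s,\epsilon,\zeta),\epsilon)\Bigr\}.$$
Define $V$ from $v$ and $V'$ in the same way. Since $L\le2\max\{\sup(u+\ln v),\sup(U'+\ln V')\}$, part (a) follows.

For (b), Lemma 2 places every point of $\Gamma_s(D_s)$ within $d$-distance $\kappa\epsilon^{1/(2\kappa)}$ of the image of one of the maps (2) with $\zeta\in Z_{\lceil L\rceil}$. There are at most $KL^2$ such maps. Cover each image using the induction hypothesis, and add the radii. ∎

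*Proof of Theorem 1.* Apply Lemma 3 with $s=P\ge1$ to the identity map of $\mathcal X_P$. Replace $U(P,\epsilon)$ and $V(P,\epsilon)$ by their suprema over $1\le P'\le P$ and $\epsilon\le\epsilon'\le1$. Both conclusions of the lemma persist, and $U,V$ are now monotone in each variable.

If $U$ or $V$ takes the value $\infty$, then (I) holds. Otherwise, T2 applied to $U(t,1/t)$ and $V(t,1/t)$ gives $U,V\le K(P/\epsilon)^K$. There are three cases.

- Suppose $\sup_PU(P,\epsilon)=\infty$ for some $\epsilon$. By T2, $U(P,\epsilon)\ge P^c$ for some $c>0$ and all large $P$. Take $\Phi(P)=P$.
- Otherwise $\sup_PU(P,\epsilon)$ is a finite monotone tame function of $\epsilon$, so $U\le K\epsilon^{-K}$. Hence $L\le K\epsilon^{-K}\ln P$ for $P\ge3$. If $\sup_PV(P,\epsilon)=\infty$ for some $\epsilon$, then T2 gives $\ln V(P,\epsilon)\ge c\ln P$ for large $P$. Take $\Phi(P)=\ln P$.
- In the remaining case also $V\le K\epsilon^{-K}$. Take $\Phi(P)=1$.

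In each case $L\le(2\Phi(P)/\epsilon)^K$ for $P\ge3$. Lemma 3(b) with $\epsilon=\min\{\epsilon_0,(r/K)^{2\kappa}\}$ gives (II)(a), and Lemma 3(a) gives (II)(b). ∎

## III. Necessary and sufficient conditions for finiteness of channel capacity

We consider the memoryless channel
$$Y=g(X,N),\qquad X\in\mathcal X\subseteq\mathbb R^m,\quad N\in\Omega\subseteq\mathbb R^k,\quad Y\in\mathbb R^l, \tag{3}$$
where $N$ is independent of $X$. Let $W_x$ be the law of $g(x,N)$, and let $I(F)$ be the mutual information for the input law $F$. For a cost function $\mathcal C$, put
$$\mathcal P_A=\Bigl\{F\text{ on }\mathcal X:\int\mathcal C(|x|)\,dF(x)\le A\Bigr\}.$$
The peak-constrained and average-constrained capacities are
$$C_{\rm pk}(P)=\sup_{F(\mathcal X_P)=1}I(F),\qquad C(A)=\sup_{F\in\mathcal P_A}I(F).$$
As in [1], the capacity is *achievable* if the supremum is attained.

### Conditions

*The channel:*

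- **A1.** The nonempty sets $\mathcal X$, $\Omega$ and the map $g:\mathcal X\times\Omega\to\mathbb R^l$ are tame.

*The noise:*

- **A2.** $N$ has a density $p_N$ that is positive almost everywhere on $\Omega$ and zero elsewhere.
- **A3.** $\mathsf E\ln(1+|N|)<\infty$ and $\mathsf E\ln^+p_N(N)<\infty$. Given the first condition, the second says that the differential entropy of $N$ is finite.

*The cost:*

- **A4.** $\mathcal C:[0,\infty)\to[0,\infty)$ is non-decreasing, and $\mathcal C(|x_0|)<A$ for some $x_0\in\mathcal X$.

*For achievability only:*

- **A5.** $\mathcal X$ is closed, $x\mapsto W_x$ is continuous in total variation, and $\mathcal C$ is lower semi-continuous.

The coordinates of $N$ may be dependent, and they may include fading gains and phases. Random choices among finitely many options, such as erasures, are obtained by thresholding an extra noise coordinate.

The continuity in A5 holds whenever $Y=\chi(f(X,N_1)+N_2)$ with $N=(N_1,N_2)$ and $f$ continuous in $x$. This follows from the continuity of translation in $L^1$. The receiver map $\chi$ may be discontinuous.

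**Theorem 2.** *Under A1–A3, exactly one of the following holds as $P\to\infty$:*

- *$C_{\rm pk}(P)=\infty$ for all large $P$ (infinite type);*
- *$C_{\rm pk}(P)=\Theta(\ln P)$ (logarithmic type);*
- *$C_{\rm pk}(P)=\Theta(\ln\ln P)$ (doubly logarithmic type);*
- *$C_{\rm pk}(P)=O(1)$ (bounded type).*

*The type depends only on $(\mathcal X,\Omega,g)$, and not on the noise density.*

To the last three types we attach, in order, the functions
$$\phi(r)=1+\ln(1+r),\qquad\phi(r)=1+\ln(1+\ln(1+r)),\qquad\phi(r)=1.$$

**Theorem 3.** *Assume A1–A4.*

1. *For the infinite type, $C(A)=\infty$. For the bounded type, $C(A)<\infty$. For the other two types,*
$$C(A)<\infty\iff\liminf_{r\to\infty}\mathcal C(r)/\phi(r)>0.$$
2. *If the type is not infinite, A5 holds and $\mathcal C(r)/\phi(r)\to\infty$, then the capacity is finite and achievable.*

All four types occur. The channel $Y=XN$ with $N$ uniform on $[1,2]$ has infinite type, because the inputs $3^{-i}$ are perfectly distinguishable. The channel $Y=X+N$, which is the model of [1] with $f(X)$ as the input, is logarithmic. Noncoherent Rayleigh fading is doubly logarithmic [3]. The channel $Y=\operatorname{sgn}(X+N)$ is bounded.

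Because the list is complete, crude estimates often identify the type.

**Example 2.** Let $X\in\mathbb C^2$ and $Y_i'=N_iX_i+N_{i+2}$ for $i=1,2$. A limiter outputs $Y=Y'/\max(1,|Y'|)$, which has no density. First take independent complex Gaussian $N_i$. Data processing and [3] give $C_{\rm pk}(P)=O(\ln\ln P)$.

For the inputs $(b^i,b^n)$ with $1\le i\le n$, the statistic $\log_b|Y_1/Y_2|$ tends to $i-n$ in probability as $b\to\infty$. So the capacity is unbounded, and the type is doubly logarithmic.

Consequently, for every positive noise density satisfying A3, the constraint $\mathsf E[(\ln\ln(e+|X|))^2]\le A$ with $A>0$ gives a finite and achievable capacity. The constraint $\mathsf E[(\ln\ln(e+|X|))^{1/2}]\le A$ gives an infinite one.

The next example shows that neither tameness nor the logarithmic moment can be dropped.

**Example 3.** Let $Y=f(X)+N$ with $X\ge0$ and $N$ uniform on $[0,1]$, where $f$ is continuous and increasing with $f(0)=0$. Then $C_{\rm pk}(P)=\ln(1+f(P))+O(1)$. If $f$ may involve $\exp$ and $\ln$, rates such as $\sqrt{\ln P}$ occur.

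Next, let $Y=(1,X+N_1)$ if $N_2>|X|$, and $Y=(0,0)$ otherwise. Take $N_1$ uniform on $[0,1]$ and $N_2$ independent of it, with $\Pr(N_2>r)=(\ln r)^{-1/2}$ for $r\ge e$. Of A1–A3, only the logarithmic moment fails.

For $X$ uniform on $[0,P]$, consider the event that $Y$ is unerased and its second coordinate is within $1$ of $X$. It has probability at least $(\ln P)^{-1/2}$ under the joint law, and at most $2/P$ under the product of the marginals. Hence $I(X;Y)\ge(\ln P)^{-1/2}\ln(P/2)-\ln2$. The duality bound, with an equal mixture of the erasure symbol and a Cauchy law, gives $O(\sqrt{\ln P})$. Thus $C_{\rm pk}(P)=\Theta(\sqrt{\ln P})$.

*Proof of Theorem 2.* Theorem 4 below constructs a pseudometric $d$ with a tame proxy, using only $(\mathcal X,\Omega,g)$. Apply Theorem 1 to it. In case (I), Theorem 5 gives $C_{\rm pk}(P)=\infty$ for some $P$, and hence for all larger $P$.

In case (II), Theorem 6 gives $C_{\rm pk}(P)\le K\ln(2\Phi(P))$. If $\Phi\not\equiv1$, Theorem 5 gives $C_{\rm pk}(P)\ge K^{-1}\ln\Phi(P)$ for large $P$. The case that occurs in Theorem 1 does not involve $p_N$. ∎

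*Proof of Theorem 3.* If the type is not infinite, then every input satisfies
$$I(X;Y)\le K\,\mathsf E\,\phi(|X|). \tag{4}$$
For the bounded type, this follows by conditioning on $|X|\le P$ and using the lower semi-continuity of mutual information as $P\to\infty$. For the other two types, put $S=\lceil\phi(|X|)\rceil$. Theorem 2 gives $I(X;Y\mid S=i)\le Ki$. Comparison with the law $2^{-i}$ gives $H(S)\le\mathsf ES$. So $I(X;Y)\le H(S)+I(X;Y\mid S)\le K\,\mathsf ES$, which proves (4).

If $\liminf\mathcal C/\phi>0$, then $\phi\le K(1+\mathcal C)$, and (4) gives $C(A)<\infty$. For the bounded type, (4) gives this with no condition on the cost.

Conversely, use an input on $\mathcal X_P$ with probability
$$p=\min\{1,(A-\mathcal C(|x_0|))/\mathcal C(P)\}>0,$$
and use $x_0$ otherwise. This mixture lies in $\mathcal P_A$, so concavity gives $C(A)\ge p\,C_{\rm pk}(P)$. The right side is infinite for the infinite type and large $P$. For the two middle types, it tends to infinity along any sequence $P\to\infty$ on which $\mathcal C(P)/\phi(P)\to0$. This proves part 1.

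In part 2, $\mathcal C$ is lower semi-continuous and tends to infinity, and $\mathcal X$ is closed. So $\mathcal P_A$ is weakly compact by Prokhorov's theorem, as in [1]. By Theorem 7, $I$ is continuous on $\mathcal P_A$, and therefore attains its maximum. ∎

## IV. Proofs of the Theorems

Apply the tame bijection $t\mapsto\frac12+\frac{t}{2(1+|t|)}$ to each noise coordinate. This multiplies the density at $z$ by $\prod_i2(1+|z_i|)^2$. We may therefore assume that $\Omega\subseteq(0,1)^k$. Let $\mu$ be the law of $N$ and $\nu$ the uniform law on $\Omega$. By A2 and A3,
$$\mu\ll\nu\ll\mu,\qquad D(\mu\|\nu)<\infty. \tag{5}$$
For a law $\mu'$ on $\Omega$, let $W_x^{\mu'}$ be its image under $g(x,\cdot)$. We write $M(\varphi)=\int\varphi\,dM$, and $\|\cdot\|$ for the total variation norm.

### A tame model of the output laws

Output densities are integrals over fibres and need not be tame. We replace them by tame functions that are comparable up to powers.

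**Lemma 4.** *For a tame family of sets $S\subseteq(0,1)^k$, let $S^\delta=\{z:z+[-\delta,\delta]^k\subseteq S\}$. Then $\operatorname{vol}(S\setminus S^\delta)\le K\delta$.*

*Proof.* Erode by $[-\delta,\delta]$ in one coordinate direction at a time. The intermediate sets form tame families, with $\delta$ as an extra parameter. By T1, each meets every line in at most $K$ intervals. So each step removes volume at most $2K\delta$. ∎

**Lemma 5.** *Let $h>0$ be a finite tame function on a tame set in $\mathbb R^m\times(0,1)^k$. This set has a finite tame partition such that, for each piece $B$, there is a positive tame function $a(x)$ with*
$$\operatorname{vol}\{z\in B_x:\ h(x,z)/a(x)\notin[\delta,1/\delta]\}\le K\delta^{1/K}\qquad\text{for all }x\text{ and }0<\delta\le1.$$

*Proof.* For $k=0$ take $a=h$. For $k\ge1$, apply T3 in the variable $z_k$. On each piece, $h$ is within a factor $2$ of $a_1|z_k-\theta|^q$, where $a_1>0$ and $\theta$ depend only on $(x,z_1,\dots,z_{k-1})$.

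Where $|\theta|>2$, the quantity $|z_k-\theta|$ is within a factor $2$ of $|\theta|$, and we absorb $|\theta|^q$ into $a_1$. Where $|\theta|\le2$, we have $\eta\le|z_k-\theta|\le3$ outside a set of volume $2\eta$. In both cases, for $0<\eta\le1$, the ratio $h/a_1$ lies in $[\eta^K/K,K\eta^{-K}]$ outside a set of volume $2\eta$. Now apply the induction hypothesis to $a_1$, and take $\eta$ to be a small power of $\delta$. ∎

Given a tame partition $B^1,\dots,B^J$ of $\mathcal X\times\Omega$, the *labelled channel* outputs $\bar g(x,z)=(j,g(x,z))$ for $(x,z)\in B^j$. We denote its output laws by $\bar W_x^\mu$ and $\bar W_x^\nu$. The label adds at most $\ln J$ to any mutual information.

**Theorem 4.** *Under A1, there are such a partition, a measure $\lambda$ with respect to which every $\bar W_x^\nu$ has a density, and a tame function $f_x(\bar y)\ge0$ with the following properties. The measures $M_x=f_x\lambda$ satisfy*
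$$K^{-1}M_x(\varphi)\le\bar W_x^\nu(\varphi)\le K\,M_x(\varphi)^{1/K} \tag{6}$$
*for all $x\in\mathcal X$ and all measurable $0\le\varphi\le1$. Moreover, $d(x,x')=\|M_x-M_{x'}\|$ has a tame proxy.*

*Proof.*

*The partition.* By T1, choose the pieces so that the nonempty fibres $B^j_x$ of each piece are either all null or all open. Pieces with null fibres play no role, and we put $f_x=0$ on their labels. On each of the other pieces we arrange that:

- $g(x,\cdot)$ is $C^1$ with constant rank $r$;
- one fixed $r\times r$ minor $\Delta$ of its Jacobian matrix has the largest modulus, with $\Delta=1$ if $r=0$;
- Lemma 5 holds for $h=|\Delta|$, with a function $a_j(x)$.

These properties survive further refinement.

*The densities.* Fix such a piece. Write $z=(z',z'')$ and $y=(y',y'')$, where $z'$ and $y'$ correspond to the columns and rows of $\Delta$. On the label $j$, let $\lambda$ be Lebesgue measure in $y'$ and counting measure in $y''$, so that
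$$\lambda(\varphi)=\int\sum_{y''}\varphi(y',y'')\,dy'.$$

A level set of $y'$ in $B^j_x$ is a tame manifold, so it has finitely many components. Since the rank is $r$, the map $g(x,\cdot)$ is constant on each component. Thus $g(x,B^j_x)$ has finitely many points above each $y'$, and $\lambda$ is $\sigma$-finite on it. We only ever compare the densities of finitely many inputs at a time.

Apply the change of variables formula to $z\mapsto(y',z'')$. For measurable $G\subseteq B_x^j$, the image of Lebesgue measure on $G$ has the $\lambda$-density
$$w_G(y)=\int\sum_{z':\ (z',z'')\in G,\ g(x,z)=y}\frac{1}{|\Delta(x,z)|}\;dz''. \tag{7}$$
The solutions $z'$ are isolated, so by T1 the sum has at most $K$ terms.

For $0<\delta\le1$, define
$$G^j_{x,\delta}=\{z\in B^j_x:\ \delta\le|\Delta(x,z)|/a_j(x)\le1/\delta\}^{\delta},$$
where the superscript is the erosion of Lemma 4. By Lemmas 4 and 5, the union over $j$ of these sets misses at most $K\delta^{1/K}$ of the volume of $\Omega$. Put
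$$f_x(j,y)=a_j(x)^{-1}\sup\{\delta^{k+1}:\ 0<\delta\le1,\ y\in g(x,G^j_{x,\delta})\},$$
with $f_x(j,y)=0$ if there is no such $\delta$. This function is tame.

*The left inequality in (6).* Let $y=g(x,z)$ with $z\in G^j_{x,\delta}$. On the level set of $y$, the coordinate $z'$ is locally a $C^1$ function of $z''$. By Cramer's rule and the maximality of $\Delta$, its partial derivatives have modulus at most $1$.

We can therefore continue the solution along the segment from $z''$ to any point within distance $\delta/k$, without leaving the cube $z+[-\delta,\delta]^k$. On that cube $1/|\Delta|\ge\delta/a_j$. So (7) gives
$$w_{B^j_x}(y)\ge(\delta/k)^k\,\delta/a_j.$$
Hence $f_x(j,\cdot)\le k^kw_{B^j_x}$, which is the left inequality.

*The right inequality in (6).* For $G=G^j_{x,\delta}$, formula (7) gives $w_G\le K/(\delta a_j)$ on $g(x,G)$, and $w_G=0$ elsewhere. So $w_G\le K\delta^{-k-2}f_x(j,\cdot)$. It follows that
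$$\bar W^\nu_x(\varphi)\le K\delta^{-k-2}M_x(\varphi)+K\delta^{1/K}.$$
Take $\delta=\min\{1,M_x(\varphi)^{1/(2k+4)}\}$, or let $\delta\to0$ if $M_x(\varphi)=0$.

*The proxy.* Let $\varphi_{x,x'}=(1-f_{x'}/f_x)^+$ where $f_x>0$, and $\varphi_{x,x'}=0$ elsewhere. Then
$$d(x,x')=M_x(\varphi_{x,x'})+M_{x'}(\varphi_{x',x}).$$
The sets
$$S_{x,x'}=\{(z,t)\in\Omega\times(0,1):\ t<\varphi_{x,x'}(\bar g(x,z))\}$$
form a tame family, and $\operatorname{vol}S_{x,x'}=\operatorname{vol}(\Omega)\,\bar W^\nu_x(\varphi_{x,x'})$.

Let $\rho_+(x,x')$ be the supremum of the half-sides of axis-parallel cubes contained in $S_{x,x'}$, or $0$ if there are none. It is tame, and Lemma 4 gives
$$\rho_+^{k+1}\le\operatorname{vol}S_{x,x'}\le K\rho_+.$$
By (6), the function $\rho(x,x')=\max\{\rho_+(x,x'),\rho_+(x',x)\}$ satisfies (1) for a large integer $\kappa$. ∎

### Bounds on the capacity

**Theorem 5.** *Assume A1–A3, and fix a tame family of curves and $\epsilon>0$. There is a constant $K$, depending also on $\epsilon$ and $\mu$, with the following property. If a curve of the family lies in $\mathcal X_P$ and carries an $\epsilon$-chain of length $n$, then*
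$$\ln n\le K\bigl(1+C_{\rm pk}(P)\bigr).$$

*Proof.* We may assume that $\bar C=C_{\rm pk}(P)+\ln J$ is finite. Restrict the labelled channel to the finitely many inputs of the chain. Its capacity-achieving output law $Q$ is a mixture of the $\bar W^\mu_x$, and $D(\bar W^\mu_x\|Q)\le\bar C$ for each of these inputs [17]. Let $q$ be the $\lambda$-density of $Q$.

Put $\eta=\epsilon^\kappa/\kappa$. By $\nu\ll\mu$ and (6), there is $\eta'>0$, independent of $x$, such that
$$\bar W^\mu_x(E)\le\eta'\quad\Longrightarrow\quad M_x(E)\le\eta/4.$$
Let $K_1$ bound the total masses of the $M_x$. Put $R=K_1e^{(\bar C+1)/\eta'}$ and $E_x=\{f_x>Rq\}$. Then $Q(E_x)\le K_1/R$. For an input $x$ of the chain, data processing gives
$$\bar W^\mu_x(E_x)\ln\frac1{Q(E_x)}\le\bar C+\ln2.$$
So $\bar W^\mu_x(E_x)\le\eta'$, and hence $M_x(E_x)\le\eta/4$.

Let $\tilde f_t=\min(f_{\gamma_s(t)},Rq)$. At the points of the chain, this truncation changes $f_{\gamma_s(t)}$ by at most $\eta/4$ in $L^1(\lambda)$. By (1), each link of the chain has $d\ge\eta$. Therefore
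$$\int|\tilde f_{t_i'}-\tilde f_{t_i}|\,d\lambda\ge\eta/2\qquad(1\le i\le n).$$

On the other hand, by T1, the function $t\mapsto f_{\gamma_s(t)}(\bar y)$ is monotone on each of at most $K$ pieces, uniformly in $(s,\bar y)$. The same then holds for $\tilde f_t(\bar y)$, whose values lie in $[0,Rq(\bar y)]$. So
$$\sum_i|\tilde f_{t_i'}(\bar y)-\tilde f_{t_i}(\bar y)|\le2KRq(\bar y).$$
Integrating gives $n\eta/2\le2KR$. Taking logarithms proves the claim. ∎

**Theorem 6.** *Assume A1–A3, and suppose that case (II) of Theorem 1 holds for $d$. For each $P\ge3$ there is a law $Q_P$ on $\mathbb R^l$ such that*
$$D(W^{\mu'}_x\|Q_P)\le K\bigl(\ln(2\Phi(P))+D(\mu'\|\nu)\bigr) \tag{8}$$
*for all $x\in\mathcal X_P$ and all laws $\mu'$ on $\Omega$. In particular, $C_{\rm pk}(P)\le K\ln(2\Phi(P))$.*

*Proof.* We may assume that $\mathcal X_P$ is nonempty. Write $\Phi=\Phi(P)$. For $i\ge0$, let $S_i$ be the set of centres of a cover of $\mathcal X_P$ by at most $(2^{i+1}\Phi)^K$ balls of radius $2^{-i}$. Put
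$$\bar Q=\sum_{i\ge0}\frac{2^{-i-1}}{|S_i|}\sum_{x'\in S_i}\bar W^\nu_{x'}.$$
For $x\in\mathcal X_P$ and an event $E$, compare $x$ with its nearest point in $S_i$. By (6),
$$M_x(E)\le2^{-i}+(2^{i+1}\Phi)^K\,\bar Q(E)\qquad\text{for all }i\ge0.$$
Choose $2^{-i}$ within a factor $2$ of $\bar Q(E)^{1/(K+1)}$, or let $i\to\infty$ if $\bar Q(E)=0$. Then use (6) again. With $Q_P$ the marginal of $\bar Q$ on $\mathbb R^l$, we obtain a constant $K_2$ such that
$$W^\nu_x(E)\le(2\Phi)^{K_2}\,Q_P(E)^{1/K_2}.$$

So the density $L_x=dW^\nu_x/dQ_P$ exists. Since $Q_P(L_x>t)\le1/t$, we have $W^\nu_x(L_x>t)\le(2\Phi)^{K_2}t^{-1/K_2}$. With $b=1/(2K_2)$, this gives $W^\nu_x(L_x^b)\le2(2\Phi)^{K_2}$.

Assume $D(\mu'\|\nu)<\infty$, since otherwise (8) is trivial. The Donsker–Varadhan inequality yields
$$
\begin{aligned}
D(W^{\mu'}_x\|Q_P)&=D(W^{\mu'}_x\|W^\nu_x)+W^{\mu'}_x(\ln L_x)\\
&\le(1+b^{-1})\,D(W^{\mu'}_x\|W^\nu_x)+b^{-1}\ln W^\nu_x(L_x^b).
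\end{aligned}
$$
By data processing, $D(W^{\mu'}_x\|W^\nu_x)\le D(\mu'\|\nu)$, which proves (8). The last assertion follows from (5) and the duality bound $I(F)\le\int D(W_x\|Q_P)\,dF(x)$. ∎

### Continuity of the mutual information

**Theorem 7.** *Under the assumptions of Theorem 3(2), $I$ is weakly continuous on $\mathcal P_A$.*

*Proof.* Fix $0<\eta\le\frac12$. Choose $P\ge3$ such that $\phi(r)\le\eta\,\mathcal C(r)$ for $r\ge P-1$.

*Inputs on small sets.* We claim that there is $\delta>0$ with the following property. If $S\subseteq\mathcal X_P$ and $\|W_x-W_{x'}\|\le\delta$ for all $x,x'\in S$, then every input on $S$ has mutual information at most $4\eta$.

Fix $x'\in S$ and let $Q'=(1-\eta)W_{x'}+\eta Q_P$. For $x\in S$, let $E$ be the set where the $Q_P$-density of $W_x$ exceeds $1+\eta$ times that of $W_{x'}$. Then $p=W_x(E)\le2\delta/\eta$. Splitting the divergence over $E$ and its complement gives
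$$D(W_x\|Q')\le\ln\frac{1+\eta}{1-\eta}+p\ln\frac1\eta+p\,D\bigl(W_x(\cdot\mid E)\,\|\,Q_P\bigr),$$
where the last term is absent if $p=0$. The first term is at most $3\eta$.

Now $W_x(\cdot\mid E)=W_x^{\mu'}$, where $\mu'$ is $\mu$ conditioned on the set $B=\{z:g(x,z)\in E\}$, and $\mu(B)=p$. Moreover,
$$p\,D(\mu'\|\nu)\le\int_B\ln^+\frac{d\mu}{d\nu}\,d\mu+p\ln\frac1p.$$
By (5), the right side tends to $0$ with $p$, uniformly in $B$. So (8) gives $D(W_x\|Q')\le4\eta$ for small $\delta$. The duality bound proves the claim.

*Approximation.* By A5 and compactness, there is a finite continuous partition of unity $\psi_0,\dots,\psi_n$ on $\mathcal X$ such that $\psi_0=0$ on $\mathcal X_{P-1}$, and each other $\psi_i$ vanishes outside a set $S$ as above. Draw $Z$ from $X$ with $\Pr(Z=i\mid X)=\psi_i(X)$, independently of $N$. For $F\in\mathcal P_A$, the claim and (4) give
$$0\le I(X;Y)-I(Z;Y)=I(X;Y\mid Z)\le4\eta+K\,\mathsf E[\psi_0(X)\phi(|X|)]\le(4+KA)\eta.$$

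Let $F_j\to F$ weakly. By the Skorokhod representation and A5, the joint laws of $(Z,Y)$ converge in total variation. Since $Z$ takes finitely many values, $I(Z;Y)$ converges [18]. Thus $I$ is a uniform limit on $\mathcal P_A$ of weakly continuous functionals. ∎

## V. Extensions

**Average power.** Under A1–A3, the constraint $\mathsf E|X|^2\le A$ gives the same four alternatives as $A\to\infty$. Indeed, $C(A)\ge C_{\rm pk}(\sqrt A)$. If the type is not infinite, (4) and the concavity of $\phi$ give $C(A)\le K\phi(\sqrt A)$.

**Finite input memory.** Let
$$Y_t=g(X_{t-L},\dots,X_t,N_t),$$
with independent, identically distributed $N_t$ and $|X_t|\le P$. Suppose that the memoryless channel whose input is one whole window of $L+1$ symbols satisfies A1–A3. Let $C_{\rm win}(P)$ be its peak-constrained capacity.

The outputs are conditionally independent given the inputs, so the information rate is at most $C_{\rm win}(P)$. Sending independent windows and keeping one output in every $L+1$ achieves $C_{\rm win}(P)/(L+1)$. Theorem 2 therefore holds for the information rate. This covers Volterra nonlinearities, and multipath channels with finitely many taps whose gains are independent over time.

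**Computing the type.** Suppose that $\mathcal X$, $\Omega$ and the graph of $g$ are Boolean combinations of polynomial inequalities with rational coefficients. Then an algorithm computes the type from these descriptions.

To see this, note that T1–T3 also hold within the class of semialgebraic sets, with rational exponents. By Tarski's transfer principle, the partitions and functions that they supply can be described by formulas with rational coefficients. Their required properties are first-order statements. An exhaustive search with Tarski's decision procedure [19] therefore finds them.

All the other objects, namely $f_x,\rho,\sigma_\pm,u,v,T,U$ and $V$, are given by explicit first-order formulas in these. None of these formulas involves $K$, $\kappa$ or $\epsilon_0$. The case distinction in the proof of Theorem 1 consists of first-order sentences about $U$ and $V$, so it can be decided as well.

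## VI. Conclusion

For tame memoryless channels whose noise satisfies A2 and A3, the boundary between finite and infinite capacity can lie in only two places: at the cost $\ln|x|$ or at the cost $\ln\ln|x|$. Otherwise every non-decreasing cost gives a finite capacity, or none does. The two thresholds come from the two ways of spacing distinguishable inputs along a tame curve, arithmetically or geometrically. Under the continuity assumption A5, any cost that grows strictly faster than the threshold makes the capacity achievable.

We have not shown that $C_{\rm pk}(P)/\ln P$ or $C_{\rm pk}(P)/\ln\ln P$ converges, and we make no claim about achievability at exactly the critical cost.

## References

[1] J. Fahs and I. Abou-Faycal, "On the finiteness of the capacity of continuous channels," arXiv:1504.03814, 2015.

[2] G. Taricco and M. Elia, "Capacity of fading channel with no side information," *Electron. Lett.*, vol. 33, 1997.

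[3] A. Lapidoth and S. M. Moser, "Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[4] L. Zheng and D. N. C. Tse, "Communication on the Grassmann manifold: A geometric approach to the noncoherent multiple-antenna channel," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[5] V. I. Morgenshtern, E. Riegler, W. Yang, G. Durisi, S. Lin, B. Sturmfels and H. Bölcskei, "Capacity pre-log of noncoherent SIMO channels via Hironaka's theorem," arXiv:1204.2775.

[6] G. Koliander, E. Riegler, G. Durisi and F. Hlawatsch, "Degrees of freedom of generic block-fading MIMO channels without a priori channel state information," arXiv:1310.2490.

[7] H. Ghourchian, G. Aminian, A. Gohari, M. Mirmohseni and M. Nasiri-Kenari, "On the capacity of a class of signal-dependent noise channels," arXiv:1702.03590.

[8] A. Lapidoth, "On the asymptotic capacity of stationary Gaussian fading channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

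[9] D. Haussler and M. Opper, "Mutual information, metric entropy and cumulative relative entropy risk," *Ann. Statist.*, vol. 25, 1997.

[10] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, 1999.

[11] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[12] Y. Halevi, A. Hasson and Y. Peterzil, "Interpretable fields in various valued fields," *Adv. Math.*, vol. 404, 2022.

[13] C. Miller, "Expansions of the real field with power functions," *Ann. Pure Appl. Logic*, vol. 68, 1994.

[14] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[15] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[16] L. van den Dries and P. Speissegger, "O-minimal preparation theorems," in *Model Theory and Applications*, Quad. Mat. 11, 2002, pp. 87–116.

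[17] J. H. B. Kemperman, "On the Shannon capacity of an arbitrary channel," *Indag. Math.*, 1974.

[18] R. Alicki and M. Fannes, "Continuity of quantum conditional information," *J. Phys. A*, vol. 37, 2004.

[19] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, 2nd ed. University of California Press, 1951.
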